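# The Asymptotically Exact VC Dimension of Inflated Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

An inflated polynomial is the Minkowski sum of a Euclidean ball and the graph of a polynomial. For degree $p$ in $d$ variables, Watkins and Phillips placed the VC dimension of these ranges between $\binom{d+p}{p}$ and $O(dp^{O(d)})$. We show that it equals
$$(1+o(1))\binom{d+p}{p}\,d\log_2 p$$
whenever $d$ and $p$ both tend to infinity, at any relative rate. The formula holds whether the radius is fixed or free. It also gives the VC dimension of the adversarially robust loss of polynomial classifiers. The lower bound uses Hermite interpolation and a routing network to read $(1-o(1))\,d\log_2p$ bits per coefficient from a single polynomial.

## 1 Introduction

This paper determines the leading term, including its constant, of the VC dimension of Euclidean neighborhoods of polynomial graphs. A polynomial of degree $p$ in $d$ variables has $N=\binom{d+p}{p}$ coefficients, and the regions below such graphs have VC dimension exactly $N$. We ask by what factor this grows when membership depends on the distance to the graph.

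**Inflated polynomials.** Watkins and Phillips [16] studied these neighborhoods as models of regions swept out by a trajectory and of margins around a decision boundary. They gave the lower bound $N$ and the upper bound $O(dp^{O(d)})$. General results on quantified formulas now yield better upper bounds: $O(N^2d\log p)$ by the method of Filmus et al. [6], and $O(Nd\log p)$ by a theorem of Nguyen and Nguyen [13]. Thus the best published bounds that we know of differ by a factor of order $d\log p$.

**Results and techniques.** Let $\nu(d,p)$ be the VC dimension of inflated polynomials, and let $\nu_r(d,p)$ be that of the subfamily with radius $r$. All logarithms have base 2.

**Theorem 1** *There is an absolute constant $C$ such that, for every $r>0$ and all $d,p$ with $s=\min\{d,p\}\ge4$,*
$$\Big(1-C\,\frac{\log\log s}{\log s}\Big)Nd\log p\;\le\;\nu_r(d,p)\;\le\;\nu(d,p)\;\le\;\Big(1+\frac{C}{\log s}\Big)Nd\log p .$$

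For example, when $d=p$ the VC dimension is $(1+o(1))\,4^d\sqrt{d/\pi}\,\log d$.

The upper bound is a standard count of cells, with the degrees tracked explicitly. The main work is the lower bound, where no step may lose a constant factor. It has three ingredients.

- We store real numbers as the coordinates of points where a hypersurface touches a ball. A contact in $k$ dimensions costs $k+1$ linear conditions and stores $k-1$ numbers. This lets one polynomial store $(1-o(1))N$ numbers.
- The existential quantifier in the definition of an inflated polynomial can guess digits of a stored number. This recovers about $d\log s$ bits from each.
- The remaining $d\log(p/s)$ bits are encoded in *where* each number is stored. We recover them with a network of large switches, each of which exposes almost all the information in its permutation.

## 2 Background, Definitions, and Prior Work

**Polynomials.** We write $[h]=\{0,\dots,h-1\}$, $|\mu|=\sum_i\mu_i$, and $\mathbb B(a,r)$ for the closed Euclidean ball with center $a$ and radius $r$. Given $P\in\mathbb R[x_1,\dots,x_d]$ of degree at most $p$, the *inflated polynomial* of radius $r$ consists of the points of $\mathbb R^{d+1}$ within distance $r$ of $\{(x,P(x)):x\in\mathbb R^d\}$.

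**Range spaces and VC dimension.** A family of ranges *shatters* a finite set if its intersections with that set include every subset. Its *VC dimension* is the largest size of a shattered set.

Call compact sets $K_1,\dots,K_T$ *independent* for a class of polynomials if, for every $S\subseteq\{1,\dots,T\}$, some polynomial in the class

- takes both positive and negative values on $K_i$ for each $i\in S$, and
- is strictly positive on $K_i$ for each $i\notin S$.

### 2.1 Methods of Bounding VC Dimension

**Counting arguments.** Goldberg and Jerrum [7] bound VC dimension by counting sign patterns in parameter space. Watkins and Phillips combine the circuit form of this bound [2, Theorem 8.4] with decision procedures for the reals. Nguyen and Nguyen [13] instead count the connected cells produced by block elimination [4]. They also give lower bounds, for problem instances constructed for that purpose. Our upper bound likewise counts connected cells.

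**Encoding arguments.** Reading many bits from one real parameter is known as bit extraction; see [7, 3]. A different source of logarithmic factors is the dyadic rectangle system of Pach and Tardos [14]. It was extended by Kupavskii, Mustafa and Pach [10], and applied to unions of halfspaces by Csikós, Mustafa and Kupavskii [5]. Our routing network is a large-radix version of that system. The binary version loses a constant factor, which Lemma 8 removes.

### 2.2 Tools from Algebraic Geometry

We use three published results.

**Cells** (Warren [15]). Take $T$ nonzero real polynomials of degree at most $\Delta\ge1$ in $K$ variables, where $T\ge K\ge2$. The set on which none of them vanishes has at most $(16\Delta T/K)^K$ connected components.

**Degrees** (Heintz [9]). Define the degree of a complex affine variety as the sum of the degrees of its irreducible components. The common zero set of $j$ polynomials of degree at most $D\ge 1$ has degree at most $D^j$. Passing to the closure of a linear projection does not increase the degree. A proper subvariety of $\mathbb C^K$ of degree at most $\Delta$ lies in the zero set of a nonzero polynomial of degree at most $\Delta$.

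**Double points** (Alexander and Hirschowitz [1]). Suppose $e\ge5$ and $J(k+1)\le\binom{k+e}{k}$. At $J$ general points of $\mathbb C^k$, the values and gradients of a polynomial of degree at most $e$ can be prescribed arbitrarily.

The last statement says that some minor of the interpolation matrix is a nonzero integer polynomial in the coordinates of the points. It therefore holds over $\mathbb R$ at any real points whose coordinates are algebraically independent over $\mathbb Q$.

## 3 New VC Dimension Bounds

We first prove the upper bound, and then construct shattered sets of asymptotically the same size.

### 3.1 Upper Bound via Critical Values

**Lemma 2** *For $1\le i\le T$, let $E_i(c,x)$ be a real polynomial of total degree at most $D\ge1$ in $c\in\mathbb R^N$ and $x\in\mathbb R^e$. Let $\phi_i:\mathbb R^N\to\mathbb R$ be continuous, with $\phi_i(c)$ a critical value of $E_i(c,\cdot)$ for every $c$. Suppose every subset of $\{1,\dots,T\}$ has the form $\{i:\phi_i(c)\le\rho\}$ for some $(c,\rho)\in\mathbb R^{N+1}$. Then*
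$$T\le(N+1)(A+\log A+1),\qquad\text{where } A=(e+1)\log D+4 .$$

**Proof.** The complex variety $\{(c,\rho,x):E_i=\rho,\ \nabla_xE_i=0\}$ has degree at most $\Delta=D^{e+1}$. A complex polynomial has finitely many critical values, so the projection of this variety to $(c,\rho)$ has dimension at most $N$. Hence a nonzero polynomial of degree at most $\Delta$ vanishes on the projection. Taking real or imaginary parts of its coefficients gives a nonzero real polynomial $R_i$ that vanishes on the graph of $\phi_i$.

After a slight increase of $\rho$, each subset is realized on a nonempty open set of parameters. It is therefore realized at a point where no $R_i$ vanishes. By continuity, the subset is constant on each component of the set of such points.

We may assume $t=T/(N+1)\ge4$. Warren's bound gives $2^t\le16\Delta t$, that is, $t\le A+\log t$. Since $\log t\le t/2$, we get $t\le2A$, and then $t\le A+\log A+1$. □

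**Theorem 3** *For all $d,p\ge1$ we have $\nu(d,p)\le(N+1)(A+\log A+1)$, where $A=(d+1)\log(2p+2)+4$.*

**Proof.** Let $P_c$ have coefficient vector $c$. For a point $(a_i,y_i)$ of a shattered set, put
$$E_i(c,x)=\|x-a_i\|^2+(P_c(x)-y_i)^2,\qquad \phi_i(c)=\min_xE_i(c,x).$$
The minimum is attained within distance $|P_c(a_i)-y_i|$ of $a_i$. It is thus a critical value, and it is continuous in $c$. The point belongs to the inflated polynomial exactly when $\phi_i(c)\le r^2$. Apply Lemma 2 with $e=d$ and $D=2p+2$. □

### 3.2 Lower Bound via Interpolation and Routing

**Theorem 4** *For every $r>0$, there are at least*
$$\big(1-O(\log\log s/\log s)\big)Nd\log p$$
*balls of radius $r$ in $\mathbb R^d$ that are independent for polynomials of degree at most $p$.*

We may assume that $s$ exceeds a large absolute constant. Set
$$\ell=\log s,\qquad k=\lfloor d/\ell\rfloor,\qquad B=\lfloor\sqrt s\rfloor,\qquad h=\lceil3p\ell/s\rceil,$$
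$$k'=3k+2B+4,\qquad n=d-k-k'.$$
Let $b$ be the largest power of two with $2hb\le p$. Since $h\le4p\ell/s$, for large $s$ we have
$$k+k'=O(d/\ell),\qquad 2\le\frac{s}{16\ell}\le b\le s,\qquad h+2B\le p,\qquad n\log b\le k^2.\tag{1}$$
We split the $d$ coordinates into $k$ for storage, $k'$ for control, and $n$ for search.

**Two variables in one coordinate.** Each control or search coordinate will carry an integer and a small displacement from it. To describe this, consider polynomials in
$$x\in\mathbb R^k,\qquad \sigma,\lambda\in\mathbb R^{k'},\qquad \mu,w\in\mathbb R^n .$$
Their *weighted degree* gives weight $1$ to the entries of $x,\sigma,\mu$ and weight $h$ to the entries of $\lambda,w$. A *query* of radius $\varepsilon>0$ is a set
$$\mathbb B(a,\varepsilon)\times\{\sigma\}\times\{\lambda\}\times[h]^n\times[b]^n,\qquad a\in\mathbb R^k,\quad \sigma\in[h]^{k'},\quad \lambda\in\mathbb R^{k'}.$$

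**Lemma 5** *Suppose $T$ queries of a common radius are independent for polynomials of weighted degree at most $p$. Then, for every $r>0$, some $T$ balls of radius $r$ in $\mathbb R^d$ are independent for polynomials of degree at most $p$.*

**Proof.** Let the polynomials $F_S$ witness independence. There are finitely many queries and subsets $S$, so each constant below can be chosen for all of them at once.

Put $\omega(t)=\prod_{i\in[h]}(t-i)$, and let $\omega$ act on vectors coordinatewise. For $\delta>0$ define
$$f_S(x,u,z)=F_S\big(x,\,u,\,\omega(u)/\delta,\,z,\,\omega(z)/\delta\big),\qquad Z(z)=\sum_{i=1}^n\prod_{c\in[b]}\big(\omega(z_i)-\delta c\big)^2 .$$
Both are polynomials of degree at most $p$ on $\mathbb R^k\times\mathbb R^{k'}\times\mathbb R^n=\mathbb R^d$.

The roots of $\omega$ are simple. So for fixed real $c$ and small $\delta$, the equation $\omega(t)=\delta c$ has exactly $h$ real roots, which tend to the elements of $[h]$ as $\delta\to0$. It follows that the zero set $\Gamma$ of $Z$ consists of one point for each $(\mu,w)\in[h]^n\times[b]^n$. This point $z$ satisfies $\omega(z)/\delta=w$ and tends to $\mu$. Similarly, each query has a point $u^*$ with $\omega(u^*)/\delta=\lambda$ that tends to $\sigma$.

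Consequently the values of $f_S$ on $\mathbb B(a,\varepsilon)\times\{u^*\}\times\Gamma$ converge uniformly to the corresponding values of $F_S$ on the query. Fix $\delta$ so small that the required signs hold on these sets.

Now replace each query by the ellipsoid
$$\frac{\|x-a\|^2}{\varepsilon^2}+\frac{\|u-u^*\|^2}{\zeta^2}+\frac{\|z\|^2}{R^2}\le1 .$$
For a query in $S$, continuity gives points of both signs with $\|x-a\|<\varepsilon$, $u=u^*$ and $z\in\Gamma$. They lie in the ellipsoid when $R$ is large, whatever $\zeta$ is. For a query outside $S$ and small $\zeta$, the polynomial $f_S$ is positive on the part of the ellipsoid where $Z=0$. By compactness, $f_S+MZ$ is positive on that whole ellipsoid for large $M$.

Thus the polynomials $f_S+MZ$ show that the ellipsoids are independent. The ellipsoids are translates of one another, so one invertible linear map takes them all to balls of radius $r$. This map preserves degrees. □

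**Storing numbers.** Let $J(e)=\lfloor\binom{k+e}{k}/(k+1)\rfloor$ for $e\ge5$, and $J(e)=0$ for $e<5$. Choose $a_1,\dots,a_{J(p)}\in\mathbb R^k$ with algebraically independent coordinates. A *site* is a point $(a_i,\tau)$ with
$$\tau=(\sigma,\mu)\in[h]^{k'}\times[h]^n,\qquad i\le J(p-|\tau|).$$
A *slot* is a site together with an index $j\in\{1,\dots,k-1\}$.

**Lemma 6** *The values and $x$-gradients of a polynomial $G(x,\tau)$ of degree at most $p$ can be prescribed arbitrarily at all sites. There are at least $(1-O(\ell/s))N$ slots.*

**Proof.** Write
$$G(x,\tau)=\sum_{\tau'}G_{\tau'}(x)\prod_j\binom{\tau_j}{\tau'_j},\qquad \deg G_{\tau'}\le p-|\tau'|,$$
where $\tau'\in[h]^{d-k}$ and $|\tau'|\le p-5$. At a nonnegative integer vector $\tau$, the product equals $1$ if $\tau'=\tau$, and vanishes unless $\tau'\le\tau$ coordinatewise. We can therefore choose the $G_\tau$ in order of increasing $|\tau|$. Each step prescribes values and gradients at $J(p-|\tau|)$ points, which the Alexander–Hirschowitz theorem permits.

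For the count, choose $(\alpha,\tau)\in\mathbb Z_{\ge0}^k\times\mathbb Z_{\ge0}^{d-k}$ uniformly among the $N$ vectors with sum at most $p$. A given entry is at least $h$ with probability
$$\binom{d+p-h}{d}\Big/N\le\Big(\frac p{p+d}\Big)^h.$$
So some entry is at least $h$ with probability at most $d\,(p/(p+d))^h$. If $p\le d$, this is at most $p2^{1-h}\le2s^{-2}$. If $p\ge d$, it is at most $d\,2^{-hd/p}\le s^{-2}$.

If $|\tau|>p-5$, then $|\alpha|\le4$. In that case $\alpha$ vanishes on one of five fixed disjoint groups of $\lfloor k/5\rfloor$ entries. Any $j$ given entries all vanish with probability
$$\binom{d-j+p}{p}\Big/N\le\Big(\frac d{d+p}\Big)^j\le2^{-js/d}.$$
Hence $|\tau|>p-5$ has probability at most $5\cdot2^{-s/(6\ell)}$. Together these estimates give
$$\sum_{\tau\in[h]^{d-k},\ |\tau|\le p-5}\binom{k+p-|\tau|}{k}\ge(1-O(s^{-2}))N .$$
Finally, $(k-1)J(e)\ge(1-O(1/k))\binom{k+e}{k}$ for $e\ge5$, and $1/k=O(\ell/s)$. □

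**Reading numbers.** Group the slots $(a_i,\sigma,\mu,j)$ into *fibers* according to the tuple $(i,\sigma,|\mu|,j)$. Whether $(a_i,\sigma,\mu)$ is a site depends on $\mu\in[h]^n$ only through $|\mu|$. We may thus identify each fiber with a full level set $\{\mu\in[h]^n:|\mu|=q\}$. An *assignment* places a number from $[0,1/k]$ in each slot.

Define the linear forms
$$\operatorname{ind}(\mu)=\sum_{i=1}^n\mu_ih^{i-1},\qquad \operatorname{val}(w)=\sum_{i=1}^nw_ib^{i-1}.$$
They are injective on $[h]^n$ and $[b]^n$, respectively. A word $w\in[b]^n$ has $n\log b$ bits. For each bit, choose a *bit polynomial* $\chi$, of degree less than $b$ in the relevant entry of $w$, which equals $0$ when the bit is $1$ and equals $1$ when the bit is $0$.

A *test* is a fiber together with a function
$$\Psi(\theta,\mu,w)=\kappa(\operatorname{ind}(\mu))+\big(c_1\theta+c_2\operatorname{val}(w)+c_3\big)^2+c_4\chi(w).\tag{2}$$
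Here $\kappa$ is a univariate polynomial of degree at most $2B$, the $c_i$ are real, and $\chi$ is a bit polynomial. If slot $\mu$ of the fiber holds $\theta_\mu$, the *outcome* of the test is the minimum of $\Psi(\theta_\mu,\mu,w)$ over $\mu$ in the fiber and $w\in[b]^n$. A list of tests is *shattered* if every pattern of strictly negative and strictly positive outcomes arises from some assignment.

**Lemma 7** *If $T$ tests are shattered, then some $T$ queries of a common radius are independent for polynomials of weighted degree at most $p$.*

**Proof.** We first give one polynomial that can run every test. By (1), the bit polynomials fit into a $k\times k$ array $(\chi_{ij})$, padded with zeros. Let
$$W=\sum_{i=0}^{2B}\lambda^{(1)}_i\operatorname{ind}(\mu)^i+\Big(\sum_{j=1}^k\lambda^{(2)}_jx_j+\lambda^{(3)}\operatorname{val}(w)+\lambda^{(4)}\Big)^2+\sum_{i,j=1}^k\lambda^{(5)}_i\lambda^{(6)}_j\chi_{ij}(w).$$
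This uses $k'-1$ entries of $\lambda$. Call the remaining entry $\lambda^{(0)}$. The weighted degree of $W$ is at most $\max\{h+2B,\ 4h,\ h(b+1)\}\le p$.

For each subset $S$ of the tests, fix an assignment with negative outcomes on $S$ and positive outcomes elsewhere. At each site, extend its $k-1$ numbers by a last coordinate to a unit vector $v\in\mathbb R^k$. By Lemma 6, choose $G_S$ with value $0$ and $x$-gradient $-v$ at every site. We will use
$$F_S=1+\frac{G_S(x,\sigma,\mu)}{\varepsilon}+W+M\big(|\mu|-\lambda^{(0)}\big)^2,$$
which has weighted degree at most $p$. It remains to choose the constants and the queries.

Consider a test $\Psi$ on the fiber $(i,\sigma,q,j)$. Take $\mu$ in this fiber and $w\in[b]^n$, and let $v$ be the unit vector at the site $(a_i,\sigma,\mu)$. Then $v_j=\theta_\mu$. On the unit ball, $1-v\cdot y$ is nonnegative and vanishes only at $y=v$. By compactness, for all small $\eta>0$ the function
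$$1-v\cdot y+\eta\,\Psi(y_j,\mu,w)\tag{3}$$
has the following properties.

- If $\Psi(\theta_\mu,\mu,w)>0$, it is positive on the whole unit ball.
- If $\Psi(\theta_\mu,\mu,w)<0$, it is negative at $y=v$ and positive at $y=0$.

Fix one $\eta$ that works for all tests and all $S,\mu,w$. As $\varepsilon\to0$,
$$G_S(a_i+\varepsilon y,\sigma,\mu)/\varepsilon\longrightarrow-v\cdot y$$
uniformly on the unit ball. Fix $\varepsilon$ so small that, in all these finitely many cases, both properties survive this replacement in (3).

Give the test the query with center $a_i$, radius $\varepsilon$ and the same $\sigma$. Choose its $\lambda$ so that $\lambda^{(0)}=q$ and
$$W=\eta\,\Psi\big((x_j-a_{i,j})/\varepsilon,\ \mu,\ w\big).$$
Comparing $W$ with (2) shows that this is possible. The query does not depend on $S$.

Finally, take $M$ so large that each $F_S$ is positive on the part of each query where $|\mu|\ne q$. On the part where $|\mu|=q$, the two properties apply. Hence $F_S$ takes both signs on the queries of the tests in $S$, and is positive on the others. □

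**Routing.** The remaining problem is combinatorial. We begin with a single switch, from which we read almost all of the $\log B!$ bits of a permutation.

**Lemma 8** *There is a list of $g\ge(1-O(\log\log B/\log B))B\log B$ pairs $(U,t)$, with $U\subseteq[B]$ and $t\in[B]$, such that the statements "$\pi^{-1}(t)\in U$" take all $2^g$ patterns of truth values as $\pi$ ranges over the permutations of $[B]$.*

**Proof.** Let $B'=B-\lceil B/\log B\rceil$ and $L=\lfloor\log(B/(4\log^2B))\rfloor$. Choose independent uniformly random functions $H_t:[B]\to\{0,1\}^L$ for $t\in[B']$. We use the usual union bound for expansion.

Say that $X\subseteq[B]$ *traps* $t$ if the restriction of $H_t$ to $[B]\setminus X$ is not onto. For $|X|<B'$ this has probability at most
$$2^L\exp(-2^{-L}B/\log B)\le B^{-3}.$$
The probability that some set of size $u<B'$ traps $u+1$ indices is therefore at most
$$\sum_{u\ge0}B^uB^{u+1}B^{-3(u+1)}<1.$$
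Fix functions for which this does not happen.

For any targets $v_t\in\{0,1\}^L$, the sets $H_t^{-1}(v_t)$ satisfy Hall's condition, because the union of any subfamily traps all indices of that subfamily. A system of distinct representatives extends to a permutation $\pi$ with $H_t(\pi^{-1}(t))=v_t$ for all $t\in[B']$. The required $g=B'L$ pairs are $(\{a:H_t(a)_i=1\},\,t)$ for $t\in[B']$ and $1\le i\le L$. □

Order each fiber by $\operatorname{ind}$. For an integer $m\ge0$, a *block* is a set of $B^m$ consecutive slots of one fiber.

**Lemma 9** *Given disjoint blocks with $Y$ slots in total, there is a shattered list of $Y(mg/B+n\log b)$ tests.*

**Proof.** Label the slots of a block by the strings $\xi\in[B]^m$ in lexicographic order. A *switch* is a pair $(\alpha,\beta)$ of strings over $[B]$ of total length $m-1$. There are $mB^{m-1}$ switches. Given a permutation $\pi_{\alpha,\beta}$ of $[B]$ for each switch, define $\Pi(\xi)=t_1\cdots t_m$ by
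$$t_j=\pi_{\xi_1\cdots\xi_{m-j},\ t_1\cdots t_{j-1}}(\xi_{m-j+1}),\qquad j=1,\dots,m.$$
Step $j$ is a bijection
$$(\xi_1\cdots\xi_{m-j+1};\ t_1\cdots t_{j-1})\longmapsto(\xi_1\cdots\xi_{m-j};\ t_1\cdots t_j).$$
It follows that $\Pi$ is a permutation of $[B]^m$, and that it has the following property.

$(\ast)$ For each switch $(\alpha,\beta)$ and digit $t$, exactly one string $\xi$ begins with $\alpha$ and has $\Pi(\xi)$ beginning with $\beta t$. Its digit after $\alpha$ is $\pi_{\alpha,\beta}^{-1}(t)$.

Also choose a word $w_{\mathbf t}\in[b]^n$ for each $\mathbf t\in[B]^m$. For a small $\gamma>0$ and any string $\mathbf t$, write $\langle\mathbf t\rangle=\sum_it_i\gamma^i$. In slot $\xi$ store
$$\theta_\xi=\langle\Pi(\xi)\rangle+\gamma^{m+1}\operatorname{val}(w_{\Pi(\xi)}).$$
Slots outside all blocks hold $0$. For small $\gamma$ these numbers lie in $[0,1/k]$.

Let $I$ be a union of at most $B$ runs of consecutive slots in a fiber. By placing roots just outside the ends of the runs and scaling, we get a polynomial $\kappa_I$ of degree at most $2B$ such that $\kappa_I(\operatorname{ind}(\mu))\le-1$ on $I$ and $\kappa_I(\operatorname{ind}(\mu))\ge1$ on the rest of the fiber. These finitely many polynomials are fixed before $\gamma$. In the tests below, all other terms are nonnegative. So slots outside $I$ give positive values whatever they hold.

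*Routing tests.* Take a switch $(\alpha,\beta)$ and a pair $(U,t)$ from Lemma 8, and let $j$ be the length of $\beta t$. Let $I$ consist of the slots of the block whose labels begin with $\alpha$ followed by a digit of $U$. Use
$$\Psi=\kappa_I(\operatorname{ind}(\mu))+\gamma^{-2j-1}\big(\theta-\langle\beta t\rangle-\gamma^{m+1}\operatorname{val}(w)\big)^2 .$$
Consider $\xi\in I$ and let $\gamma\to0$. If $\Pi(\xi)$ begins with $\beta t$, the bracket is $O(\gamma^{j+1})$, so the second term tends to $0$. Otherwise the bracket has absolute value at least $\gamma^j/2$, and the second term tends to infinity. By $(\ast)$, for small $\gamma$ the outcome is negative if $\pi_{\alpha,\beta}^{-1}(t)\in U$, and positive otherwise.

*Word tests.* Take $\mathbf t\in[B]^m$ and a bit polynomial $\chi$. Let $I$ be the whole block, and use
$$\Psi=\kappa_I(\operatorname{ind}(\mu))+\gamma^{-2m-3}\big(\theta-\langle\mathbf t\rangle-\gamma^{m+1}\operatorname{val}(w)\big)^2+\gamma^{-1}\chi(w).$$
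For $\xi\in I$, the bracket vanishes if $\Pi(\xi)=\mathbf t$ and $w=w_{\mathbf t}$. Otherwise its absolute value is at least $\gamma^{m+1}/2$ for small $\gamma$. Since $\Pi$ is onto, for small $\gamma$ the outcome is negative if the selected bit of $w_{\mathbf t}$ is $1$, and positive otherwise.

There are finitely many choices of permutations and words, so one $\gamma$ serves for all of them. The tests do not depend on these choices. The choices are free for every switch, every word and every block, so by Lemma 8 the tests are shattered. Each block contributes $mB^{m-1}g+B^mn\log b$ tests. □

**Proof of Theorem 4.** There are at most $\binom{k+p}{k}\le(p+1)^k$ pairs $(i,j)$. Hence the number of fibers is at most $\Phi=(p+1)^{k+k'+1}$, and $\log\Phi=O(d\log p/\ell)$ by (1).

Let $m\ge0$ be the largest integer with $(B^m-1)\Phi\le N/\ell$. Cut each fiber into blocks, discarding at most $B^m-1$ of its slots. By Lemma 6, the blocks contain $Y\ge(1-O(1/\ell))N$ slots.

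We have $N\ge(p/s)^d$. This is trivial if $s=p$, and follows from $\binom{d+p}{d}\ge(p/d)^d$ if $s=d$. Maximality of $m$ gives $B^{m+1}>N/(\ell\Phi)$, so
$$m\log B\ge d\log(p/s)-O(d\log p/\ell).$$
Lemma 8 and (1) now give
$$\frac{mg}{B}\ge d\log(p/s)-O\Big(\frac{\log\ell}{\ell}\,d\log p\Big),\qquad n\log b\ge d\log s-O(d\log\ell).$$
Since $\log p\ge\ell$, their sum is at least $(1-O(\log\ell/\ell))\,d\log p$. Lemma 9 thus provides $(1-O(\log\ell/\ell))Nd\log p$ shattered tests. Lemmas 7 and 5 turn them into equally many independent balls. □

**Proof of Theorem 1.** The upper bound follows from Theorem 3, in which $A+\log A+1=(1+O(1/\log s))\,d\log p$.

For the lower bound, take the balls $\mathbb B(o_i,r)$ of Theorem 4, with witnessing polynomials $f_S$. We claim that the points $(o_i,0)\in\mathbb R^{d+1}$ are shattered. Put $P=Mf_S$ with $M$ large. If $i\in S$, then $f_S$ has a zero in $\mathbb B(o_i,r)$, so the graph of $P$ passes within distance $r$ of $(o_i,0)$. If $i\notin S$, then $P>r$ throughout that ball, so every point of the graph is farther than $r$ from $(o_i,0)$. □

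**Comment on tightness.** The relative error in Theorem 1 depends only on $\min\{d,p\}$. So for each sufficiently large fixed $d$ the theorem gives $\Theta(p^d\log p)$, and for each sufficiently large fixed $p$ it gives $\Theta(d^{p+1})$. Some condition on $d$ is necessary, since Appendix A shows that $\nu_r(1,p)=O(p)$.

## 4 Application in Robust Adversarial Learning

Following [16], call a labeled point $(a,y)\in\mathbb R^d\times\{-1,1\}$ *$r$-safe* for a polynomial $f$ if $yf>0$ throughout $\mathbb B(a,r)$. Let $\mathcal R$ consist of the sets of points that are not $r$-safe, as $f$ ranges over the polynomials of degree at most $p$.

**Theorem 10** *For every $r>0$, the VC dimension of $\mathcal R$ is $\big(1\pm O(\log\log s/\log s)\big)Nd\log p$.*

**Proof.** The centers of the balls in Theorem 4, all labeled $+1$, are shattered.

For the upper bound, let $f_c$ have coefficient vector $c$. The point $(a_i,y_i)$ fails to be safe exactly when the continuous function $\phi_i(c)=\min_{x\in\mathbb B(a_i,r)}y_if_c(x)$ is at most $0$. This minimum can equally be taken over the sphere $\|x-a_i\|^2+t^2=r^2$ in $\mathbb R^{d+1}$. By Lagrange multipliers, it is a critical value of
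$$y_if_c(x)+u\big(\|x-a_i\|^2+t^2-r^2\big)$$
as a function of $(x,t,u)$. Apply Lemma 2 with $e=d+2$ and $D=p+2$. □

Polynomial classifiers themselves have VC dimension $N$. Euclidean robustness therefore multiplies the VC dimension by $(1+o(1))\,d\log p$, however small the perturbation radius. By [11], a sample of size $O(\epsilon^{-2}(Nd\log p+\log(1/\delta)))$ estimates the robust errors of all these classifiers within $\epsilon$, with probability $1-\delta$. The lower bound in Theorem 10 concerns the loss class. It does not limit robust learners that avoid uniform convergence, for which see [12, 8].

## 5 Conclusion & Discussion

For inflated polynomials, the bound obtained from Bézout's inequality and Warren's theorem is correct to first order once both the dimension and the degree are large. Allowing the radius to vary does not affect the leading term.

We have not determined the leading constant when one of $d$ and $p$ stays bounded. For fixed $d$, the construction spends a positive fraction of the coordinates on storage and control. For fixed $p$, the search grid loses a positive fraction of the $\log p$ bits in each coordinate. We do not know whether either loss is necessary.

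## A The Univariate Case

Watkins and Phillips also state that $\nu(1,p)=\Theta(p)$. Their upper bound applies [2, Theorem 8.4] with the number of variables in place of the number of parameters, which is $N+1$. The correction is absorbed by their multivariate bound $p^{O(d)}$, but not by the linear bound. For a free radius, Theorem 3 gives $O(p\log p)$, and we have not been able to remove the logarithm. For a fixed radius there is a direct proof.

**Theorem 11** *For every $r>0$ we have $\nu_r(1,p)<10(p+1)$.*

**Proof.** Put $\psi(t)=\sqrt{r^2-t^2}$. The inflated graph of $P$ meets the vertical line at $a$ in a closed interval whose upper end is
$$U_P(a)=\max_{|x-a|\le r}\big(P(x)+\psi(x-a)\big).$$
Suppose the ranges $\{(a,y):y\le U_P(a)\}$ shatter $p+2$ points with abscissas $a_1\le\dots\le a_{p+2}$. Let $P$ select the odd-numbered points and $Q$ the even-numbered ones. Then $U_P-U_Q$ strictly alternates in sign at the $a_i$, which are therefore distinct. Let $x_i$ attain the larger of the two maxima at $a_i$. Then $(P-Q)(x_i)$ has the same sign as $(U_P-U_Q)(a_i)$.

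We claim that $x_i<x_{i+1}$. By symmetry assume that $i$ is odd. If $x_{i+1}\le x_i$, both points lie within $r$ of both $a_i$ and $a_{i+1}$. Hence
$$P(x_i)+\psi(x_i-a_i)>Q(x_{i+1})+\psi(x_{i+1}-a_i),$$
$$Q(x_{i+1})+\psi(x_{i+1}-a_{i+1})>P(x_i)+\psi(x_i-a_{i+1}).$$
Adding gives
$$\psi(x_i-a_i)+\psi(x_{i+1}-a_{i+1})>\psi(x_{i+1}-a_i)+\psi(x_i-a_{i+1}).$$
The arguments on the right lie between those on the left and have the same sum. This contradicts the concavity of $\psi$ and proves the claim.

So $P-Q$ changes sign $p+1$ times, which is impossible. These one-sided ranges therefore have VC dimension at most $p+1$, and the same holds for the lower ends of the intervals. An inflated polynomial is the intersection of one range of each kind. If inflated polynomials shatter $t(p+1)$ points with $t\ge1$, the Sauer–Shelah lemma gives $2^t\le(\mathrm et)^2$, and hence $t<10$. □
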